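# Consistent Rating Systems for Gameplayers: a Short Proof of Smith's Theorem

Claude

*Autonomous unpublished manuscript*

Abstract — **We give a short, self-contained proof of W. D. Smith's theorem on self-consistent linear rating systems. Among win probability functions with positive derivative, only the logistic ones keep their shape when games are grouped into "lead by $n$" matches, and none has the same shape for "first to $n$" matches of three different lengths. For the rating system of a finite Markov game, even two "first to $n$" lengths are impossible. The proof compares the slope at the origin with the decay in the tail, and needs no theory of functional equations. We also show that Smith's separate convergence claim for dynamic ratings is false as worded. We prove a version in mean and in probability, with constants depending on the league, for every fixed schedule whose edge connectivity tends to infinity.** *Keywords* — Rating systems, pairwise comparison, logistic function, Elo ratings.

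**Contents**

1. Introduction
2. Game Models and Their Perfect Rating Systems
3. Consistency Between Matches of Different Lengths
4. Dynamic Rating Systems
5. Conclusions
6. References

## 1 Introduction

Sports have two familiar ways to build a long contest from short ones. A tennis game at deuce continues until somebody is two points ahead. A best-of-seven series continues until somebody has four wins. Can one formula, after a change of rating units, give the odds for both the short contest and the long one?

Smith [Smit94], responding to an objection of Stob [Stob84], found that the answer depends on the format. His report labels no result as its main theorem. We take that to be his Theorem 8, which concludes his case for the logistic function, together with Theorem 7, on which it rests. They are Theorems 3 and 1 below. No result of his report is assumed.

### 1.1 *Linear rating systems*

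A *linear rating system* assigns each player a real rating $R$ and predicts that player 1 beats player 2 with probability $w(R_1-R_2)$. Here $w$ is differentiable and

$$w(x)+w(-x)=1,\qquad w(+\infty)=1. \tag{1}$$

The system is *perfect* if its predictions are exact. Games are always independent.

We call $w$ *regular* if also $w'>0$ everywhere, which is Smith's standing assumption [Smit94, §2.5]. It is *logistic* if its log-odds

$$\ell(x)=\log\frac{w(x)}{1-w(x)}$$

equal $Qx$ for some $Q>0$.

### 1.2 *Matches and consistency*

A *lead match* of length $n$ ("Smith type") goes to the first player who is $n$ games ahead. A *race* of length $n$ ("Stob type") goes to the first player with $n$ wins.

Fix one format, and let $w_n(x)$ be the probability of winning the match when each game is won with probability $w(x)$. Thus $w_1=w$. We call $w$ *consistent* for a set of lengths if, for any two of them $m<n$, there is a $\lambda>0$ with

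$$w_n(x)=w_m(\lambda x)\qquad\text{for all real }x. \tag{2}$$

### 1.3 *Sketch of what follows*

In §2 we find the perfect rating systems of Smith's game models. The existence argument there is his, with the details and a uniqueness proof supplied. The simplification is in §3, which proves the consistency theorem and compares the proof with earlier work. §4 is independent of these sections and treats the convergence claim that Smith left unproved.

## 2 Game Models and Their Perfect Rating Systems

### 2.1 *Markov games*

A *Markov game* between players of strengths $X,Y>0$ is a finite Markov chain with a start state and two absorbing win states, such that:

1. the game ends with probability 1;
2. each transition probability is a ratio of homogeneous polynomials in $X,Y$ of equal degree;
3. exchanging $X$ and $Y$ exchanges the two winning probabilities;
4. the first player's winning probability tends to 1 as $X\to\infty$ with $Y$ fixed.

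Condition 1 is all that we need from Smith's requirement that the chain be connected and aperiodic.

**Theorem 1** *Every Markov game has a perfect linear rating system with ratings $R=\log X$. Its function $w$ is analytic and has an exponential tail:*

$$w(x)\sim Ce^{kx}\quad(x\to-\infty),\qquad C,k>0. \tag{3}$$

*Any other perfect linear system, with either a regular win probability function or ratings differentiable in $X$, differs from this one only in origin and unit.*

**Proof.** The transition probabilities are rational functions of $t=X/Y$. The first player's winning probability $f(t)$ is determined by the linear first-step equations, so it too is rational.¹ From $f(t)+f(1/t)=1$ we get $f(1)=\frac12$ and $f(0+)=0$. Hence $f(t)\sim Ct^k$ as $t\to0$, with $C>0$ and $k$ a positive integer. Take $w(x)=f(e^x)$.

Suppose that ratings $r(\log X)$ and a function $g$ are also perfect, so that

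$$g(r(u)-r(v))=w(u-v).$$

If $g$ is regular, then $r(u)=r(0)+g^{-1}(w(u))$. So $r$ is differentiable under either hypothesis. Differentiating in $u$ and in $v$, as in [Smit94, EQ 7], gives

$$g'(r(u)-r(v))\,r'(u)=w'(u-v)=g'(r(u)-r(v))\,r'(v).$$

Thus $r'(u)=r'(v)$ whenever $w'(u-v)\ne0$. Since $w'$ has finitely many zeros, any two values of $u$ can be compared with a common $v$. So $r'$ is constant, and the constant is positive by (EQ 1). □

**Remark.** The constant $C$, which Smith does not display, is needed: a race of length 2, with each game won with probability $X/(X+Y)$, has $C=3$. Also, his axioms do not force $w$ to be regular. A one-step game with odds $1+(t-2)^2$ to $1+(1/t-2)^2$ has $f(2)<f(1)$. Theorem 3(c) covers such games as well.

¹ In detail, delete the transitions that vanish identically, and then the unreachable states. For all but finitely many $t$ the remaining transitions are positive. By condition 1 every remaining state then leads to a win state, so the equations are nonsingular. The formula extends to the exceptional $t$ because $f$ is continuous. Indeed, $f$ and $1-f$ are sums over paths of nonnegative continuous functions, so both are lower semicontinuous.

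### 2.2 *Lead matches and the wrong move games*

We use a classical symmetry of the gambler's ruin problem (see [Beye77] for such symmetries). Let each game be won with probability $p\in(0,1)$. A lead match of length $n$ ends almost surely, since any run of $2n$ wins ends it. Exchanging wins with losses pairs each winning sequence with a losing one, and their probabilities have ratio $(p/(1-p))^n$. Summing over the pairs gives

$$\text{log-odds of the match}=n\times\text{log-odds of one game}. \tag{4}$$

In Smith's game $\mathrm{WM}^n$, the players move simultaneously and are independently right with probabilities $P_1,P_2\in(0,1)$. A player loses on having made $n$ more mistakes than the other.

Put $X=P_1/(1-P_1)$ and $Y=P_2/(1-P_2)$. A round with exactly one mistake favors the first player with odds $X:Y$. These rounds form a lead match, which is a Markov game with log-odds $n(\log X-\log Y)$. This gives Smith's Theorems 5 and 6.

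**Theorem 2** *The perfect linear rating system for $\mathrm{WM}^n$, unique in the sense of Theorem 1, is logistic. A player who is right with probability $P$ has rating $\frac nQ\log\frac P{1-P}$ plus a constant.*

Many other derivations of the logistic, or Zermelo–Bradley–Terry, model are surveyed in [Hami23].

## 3 Consistency Between Matches of Different Lengths

### 3.1 *The tail and the slope of a race*

Let $B_n(p)$ be the probability of winning a race of length $n$, so that $w_n(x)=B_n(w(x))$. Playing out all $2n-1$ games does not change the winner. Winning the first $n$ games is sufficient, and winning some $n$ of them is necessary. Hence

$$p^n\le B_n(p)\le4^np^n. \tag{5}$$

Also, $B_n$ is the distribution function of the median of $2n-1$ independent uniform variables on $[0,1]$. Its density is $\frac{(2n-1)!}{(n-1)!^2}[p(1-p)]^{n-1}$. So the slopes $c_n=B_n'(\frac12)$ satisfy

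$$\frac{c_{n+1}}{c_n}=1+\frac1{2n}. \tag{6}$$

### 3.2 *The consistency theorem*

**Theorem 3**

*(a) A logistic $w$ is consistent for lead matches of all lengths. A regular $w$ that is consistent for lead matches of even two distinct lengths is logistic.*

*(b) No regular $w$ is consistent for races of three distinct lengths.*

*(c) The function $w$ of a Markov game is not consistent for races of any two distinct lengths.*

**Proof.** (a) By (EQ 4), consistency for $m<n$ says that $n\ell(x)=m\ell(\lambda x)$. This holds for $\ell(x)=Qx$ with $\lambda=n/m$. Conversely, differentiating at 0 forces $\lambda=n/m>1$. Then $\ell(x)/x$ is unchanged by $x\mapsto x/\lambda$. Iterating shows that it equals its limit $\ell'(0)$ at the origin.

(b) Put $\varphi(x)=-\log w(-x)$, which increases to infinity. Suppose that $B_n(w(x))=B_m(w(\lambda x))$ with $m<n$. Differentiating at 0 gives $\lambda=c_n/c_m>1$. Taking logarithms at $-x$ and using (EQ 5) gives

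$$n\varphi(x)=m\varphi(\lambda x)+O(1)\qquad(x\to\infty). \tag{7}$$

So $\log\varphi(\lambda^{j+1})-\log\varphi(\lambda^j)\to\log(n/m)$, and summing gives $\log\varphi(\lambda^j)\sim j\log(n/m)$. Since $\varphi$ is monotone,

$$\lim_{x\to\infty}\frac{\log\varphi(x)}{\log x}=\frac{\log n-\log m}{\log c_n-\log c_m}. \tag{8}$$

The left side does not depend on $m$ or $n$. Three consistent lengths would therefore make three of the points $(\log c_n,\log n)$ collinear.

By (EQ 6), the segment from the $n$th point to the next has width $s=\log(1+\frac1{2n})$ and height $\log(1+\frac1n)=\log(2e^s-1)$. This height is a strictly concave function of $s\ge0$ that vanishes at 0. Hence the slope strictly increases as $s$ decreases, that is, as $n$ grows. So no three of the points are collinear.

(c) Suppose that $w$ is consistent for $m<n$. The derivation of (EQ 7) still applies, and $\varphi(x)\sim kx$ by (EQ 3). Therefore $\lambda=n/m$.

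As $w$ is analytic and nonconstant, $w(x)-\frac12\sim bx^j$ at 0 for some $b\ne0$ and $j\ge1$. Comparing leading terms in (EQ 2) gives $c_n/c_m=\lambda^j\ge n/m$. But

$$\frac{c_n}{c_m}=\prod_{i=m}^{n-1}\Big(1+\frac1{2i}\Big)<\prod_{i=m}^{n-1}\Big(1+\frac1i\Big)=\frac nm.\qquad\square$$

### 3.3 *Earlier arguments*

Smith converts the race equation for lengths 1 and 2 into a Schröder equation. He invokes the existence and uniqueness theory in [Kucz90], and finds the tail exponent $\log2/\log(3/2)$ of the solution. He asserts, without proof, that other lengths give different solutions. The uniqueness in (a) is also stated without proof.

The closest later work we know is on iterated majority. Ahlberg and Steif [Ahlb17] construct the solution for lengths 1 and $n$ as a scaling limit. They find its tail exponent $\log n/\log c_n$ and show that this increases with $n$. Combined with uniqueness for Schröder's equation, their results give (b) for triples that contain 1.

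The idea of telling solutions apart by their tails thus belongs to these authors. What is saved here is the construction of the solutions and the uniqueness theory. The exponent (EQ 8) is read directly from the assumed identity, and one convexity observation then excludes every triple.

## 4 Dynamic Rating Systems

Consider $N\ge2$ players with fixed true strengths $S_a$ and ratings $R_a$. The initial ratings are arbitrary subject to $\sum R_a=\sum S_a$. Let $w$ be regular with $L=\sup w'<\infty$, and let $0<h<2/L$.

When $i$ plays $j$, the indicator $\xi$ of a win by $i$ has mean $w(S_i-S_j)$, and

$$\Delta=\tfrac h2\,\big(\xi-w(R_i-R_j)\big)$$

points pass from $j$ to $i$. Write $x_a=R_a-S_a$, so that $\sum x_a=0$ at all times.

Smith's Claim 10 says that, once the multigraph of games has high enough edge connectivity, $\sum x_a^2<N\kappa\sqrt h$ almost surely, for a constant $\kappa$ depending on $w$.

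### 4.1 *Why "almost surely" must go*

Take $N=2$. While $|R_1-R_2|\le M$, each win by player 1 raises $R_1-R_2$ by at least $hw(-M)$. Arbitrarily long winning runs occur almost surely, so the error is almost surely unbounded. Any given bound also fails with positive probability at each large fixed time, since player 1 may have won every game so far.

Correct statements are known for random pairings. For uniformly chosen pairs, Aldous [Aldo17] proves convergence in distribution. Cortez and Tossounian [Cort24] show that the limit has full support, and that for small $h$ its mean absolute error per player is $O(\sqrt h)$. Olesker-Taylor and Zanetti [Oles24] allow nonuniform pairings, for logistic $w$ and capped ratings.

We keep Smith's connectivity hypothesis, in the following form. The schedule is fixed in advance, and its edge connectivity tends to infinity. Equivalently, every nonempty proper set of players meets its complement infinitely often.

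Exponential moments are a standard tool here [Cort24], and Nozawa [Noza26] combines them with counts of games crossing a cut. We apply a maximum principle to the exponential moments of all subset sums.

### 4.2 *One game*

Choose $\gamma\in(0,1]$ such that

$$w(d+s)-w(d)\ge\gamma s\qquad\text{for all }d=S_i-S_j\text{ and }0<s\le\sqrt{2/L}.$$

This is possible because each difference quotient is positive and extends continuously to $s=0$ with value $w'(d)>0$. Put

$$\theta=\gamma/\sqrt h,\qquad\varepsilon=\theta^2h^2/4,\qquad K=4L/\gamma^2.$$

For a game between $i$ and $j$, write $d=S_i-S_j$, $u=x_i-x_j$ and $G(u)=w(d+u)-w(d)$. Then $1>G(1/\theta)\ge G(\sqrt h)\ge\theta h$. By monotonicity and the Lipschitz bound,

$$G(u)\ge\theta h-\frac L\theta\max(1-\theta u,0)\ge\theta h-\frac{2L}\theta e^{-\theta u/2}.$$

Given the past, $\Delta$ has mean $-hG(u)/2$, and $|\theta\Delta|\le\theta h/2<1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

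$$\mathbf E\,[e^{\theta\Delta}\mid\text{past}]\le1-\tfrac{\theta h}2G(u)+\varepsilon\le1-\varepsilon+\varepsilon Ke^{-\theta u/2}. \tag{9}$$

### 4.3 *A convergence theorem*

**Theorem 4** *In the setting above, for any fixed schedule whose edge connectivity tends to infinity, the error of each player $a$ after $t$ games satisfies*

$$\limsup_{t\to\infty}\mathbf E\,e^{\pm\gamma x_a/\sqrt h}\le K^{N-1}. \tag{10}$$

*Consequently, for every $\kappa>0$,*

$$\limsup_{t\to\infty}\mathbf E\sum_ax_a^2\le\frac{2NK^{N-1}}{\gamma^2}\,h, \tag{11}$$

$$\limsup_{t\to\infty}\mathrm{Prob}\Big(\sum_ax_a^2\ge N\kappa\sqrt h\Big)\le2NK^{N-1}\exp\big(-\gamma\sqrt\kappa\,h^{-1/4}\big). \tag{12}$$

*The constants $\gamma$ and $K$ depend only on $w$ and the true strengths.*

**Proof.** For a set $A$ of players, define after $t$ games

$$m_t(A)=K^{-|A|(N-|A|)}\;\mathbf E\exp\Big(\theta\sum_{a\in A}x_a\Big).$$

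This equals 1 for the empty set and for the whole league. It can change only in a game between some $i\in A$ and some $j\notin A$.

For such a game, put $A^-=A\setminus\{i\}$ and $A^+=A\cup\{j\}$. The average of the error sums over $A^-$ and $A^+$ is $\sum_{a\in A}x_a-u/2$. The average of the two numbers $|A^\pm|(N-|A^\pm|)$ is $|A|(N-|A|)-1$. So (EQ 9) and the inequality of arithmetic and geometric means give

$$m_{t+1}(A)\le(1-\varepsilon)\,m_t(A)+\varepsilon\,\frac{m_t(A^-)+m_t(A^+)}2. \tag{13}$$

In particular, $\max_Am_t(A)$ never increases. Hence the numbers $M_k=\max_{|A|=k}\limsup_tm_t(A)$ are finite.

Let $|A|=k$ with $0<k<N$, and let $\delta>0$. Eventually the fraction in (EQ 13) is at most $(M_{k-1}+M_{k+1})/2+\delta$. From then on, each game crossing $A$ multiplies any excess of $m_t(A)$ over this level by at most $1-\varepsilon$. There are infinitely many such games, so

$$M_k\le\tfrac12(M_{k-1}+M_{k+1}).$$

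A convex sequence with $M_0=M_N=1$ is at most 1 throughout. Taking $A=\{a\}$ and its complement proves (EQ 10).

The bound $z^2\le e^z+e^{-z}$ now gives (EQ 11). The event in (EQ 12) requires $|x_a|\ge\sqrt\kappa\,h^{1/4}$ for some $a$, so Markov's inequality finishes the proof. □

**Remark.** These bounds deteriorate with $N$. For uniform random pairings and bounded strengths, the per-player bound of [Cort24] does not, so Theorem 4 does not supersede it.

## 5 Conclusions

Lengthening a match from $n$ to $n+1$ multiplies the log-odds of a very unequal contest by about $1+\frac1n$ in either format. For a nearly equal contest, the factor is $1+\frac1n$ in a lead match but only $1+\frac1{2n}$ in a race. Smith's consistency theorem follows in full from this comparison.

His convergence claim cannot hold as worded. Under the hypotheses of Theorem 4, however, his error threshold holds at each late time with a probability that tends to 1 as $h\to0$ in a fixed league.

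## 6 References

[Ahlb17] Ahlberg, D., and J. E. Steif (appendix by G. Pete): Scaling limits for the threshold window: When does a monotone Boolean function flip its outcome?, Ann. Inst. H. Poincaré Probab. Statist. 53 (2017).

[Aldo17] Aldous, D.: Elo ratings and the sports model: a neglected topic in applied probability?, Statistical Science 32 (2017) 616–629.

[Beye77] Beyer, W. A., and M. S. Waterman: Symmetries for conditioned ruin problems, Mathematics Magazine 50 (1977) 42–45.

[Cort24] Cortez, R., and H. Tossounian: Convergence and stationary distribution of Elo rating systems, arXiv:2410.09180.

[Hami23] Hamilton, I., N. Tawn, and D. Firth: The many routes to the ubiquitous Bradley–Terry model, arXiv:2312.13619.

[Kucz90] Kuczma, M., B. Choczewski, and R. Ger: Iterative Functional Equations, Cambridge University Press 1990.

[Noza26] Nozawa, W.: Variance scaling of Elo ratings under rating-based matching, arXiv:2612.36369.

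[Oles24] Olesker-Taylor, S., and L. Zanetti: An analysis of Elo rating systems via Markov chains, arXiv:2406.05869.

[Smit94] Smith, W. D.: Rating systems for gameplayers, and learning, NEC report, July 28, 1994.

[Stob84] Stob, M.: A supplement to "A mathematician's guide to popular sports", Amer. Math. Monthly 91 (1984) 277–282.
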